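\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}

\title{Zero Crossings Without Gaussianity: Two-Sided Holding-Time Bounds for Linear Filters of Symmetric Noise and the Minimax Accuracy-Smoothness Frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The I-SSA framework measures smoothness by the holding time (HT), the mean distance between sign changes of a differenced predictor, and computes it from a Gaussian formula. We bound the HT from both sides for an arbitrary linear filter of i.i.d.\ symmetric innovations, without a central limit theorem. For every continuous symmetric law, the HT is at most one plus the longest run of weights of equal sign. For every law in the symmetric Thorin class, which includes the Gaussian, Student, Laplace and stable laws, it is at least $h_*-\pi$. Here $h_*$ is the smallest Rice HT obtained by deleting the tallest humps of the interpolated weights. For the causal I-SSA trend of a random walk with nominal HT $h$, the true HT over this class lies between $h-4$ and $2h/\sqrt3+4$, and both factors are sharp. We deduce that, among causal time-invariant linear predictors, guaranteeing the HT over the whole class costs at most $4/\pi$ innovation variances for a random walk, and a vanishing fraction of the mean squared error for an integrated random walk. Independence is essential: under stationary exogenous volatility, the worst-case HT of the trend is asymptotically $(\sqrt3-1)h$.
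\end{abstract}

\section{Introduction}

A useful trend stays close to the data and seldom changes direction. The Smooth Sign Accuracy (SSA) approach of Wildi (2024, 2026a,b) turns this into a constrained problem: minimize the mean squared error (MSE) for a prescribed holding time (HT). Its extension I-SSA (Wildi, 2026c) controls the turning points of I(1) predictors and the inflection points of I(2) predictors, and so defines an accuracy-smoothness (AS) frontier.

What these methods actually constrain is a first-order autocorrelation. It becomes a statement about turning points through the discrete form of the formula of Rice (1944), which assumes Gaussian data (Kedem, 1994). Wildi (2026a,c) argues from the central limit theorem that this assumption matters little. That argument has no error bound and does not apply when a few large shocks dominate the filter window, as they do in economic crises. Nor can autocorrelation alone decide the matter. We shall see filters with an arbitrarily long Gaussian HT whose output, under heavy tails, changes sign at almost every step.

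Earlier work on non-Gaussian crossings treats particular models: stable random polynomials (Logan and Shepp, 1968), harmonizable stable processes (Adler, Samorodnitsky and Gadrich, 1993), mixtures and products of Gaussian processes (Barnett and Kedem, 1998), and shot noise (Bierm\'e and Desolneux, 2012). The resulting formulas depend on the law of the noise, which a forecaster does not know.

We give two bounds that depend on the filter alone. They cover finite and infinite, causal and two-sided filters with any number of side lobes, driven by i.i.d.\ symmetric innovations. The upper bound holds for every continuous law and depends only on the signs of the weights. The lower bound holds for the Thorin class, which contains the usual heavy-tailed models. It shows that, apart from an additive constant, heavy tails can shorten the HT only if the low humps of the filter are rougher than the filter as a whole.

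We then show that the causal I-SSA trend has no such defect, although its weights oscillate. For a random walk, its true HT ranges over $[h,2h/\sqrt3]$, up to additive constants, as the law varies in the class. The Gaussian AS frontier is therefore also the minimax frontier of causal time-invariant linear predictors, up to a bounded term for I(1) data and asymptotically for I(2) data. Finally, we find the exact asymptotic loss in HT when the volatility is serially dependent.

Several ingredients are borrowed. Crossing probabilities are treated as spherical lengths, following Edelman and Kostlan (1995), and are expressed through logarithmic integrals, as in Logan and Shepp (1968). The upper bound uses a sign-reversal argument related to that of Siegmund-Schultze and von Weizs\"acker (2007) for random walks. The variational steps use fields of extremals and sums of squares (Hardy, Littlewood and P\'olya, 1952, Chapter VII).

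Section \ref{issa} recalls I-SSA and solves the Gaussian trend problem. Section \ref{main} states the results, Section \ref{app} applies them, and Section \ref{conclu} concludes. Proofs are in the Appendix.

\section{I-SSA}\label{issa}

Let $\epsilon_t$ be i.i.d.\ with a continuous symmetric law $F$. Let
\[
u_t=\sum_{k\in\mathbb Z}g_k\epsilon_{t-k},
\]
where the weights are not all zero and the series converges almost surely. Then $u_t\neq0$ almost surely, and the HT is
\[
ht_F(g)=1/\Pr(u_0u_1<0).
\]
For the Gaussian law $\Phi$,
\begin{equation}\label{rice}
ht_\Phi(g)=\frac{\pi}{\arccos\rho(g)},\qquad \rho(g)=\frac{\sum_k g_{k-1}g_k}{\sum_k g_k^2}.
\end{equation}

Suppose that $(1-B)^d\tilde x_t=\epsilon_t$, where $B$ is the backshift operator and $d\in\{1,2\}$. A causal time-invariant linear trend $y_t$ is described by its error $\tilde x_t-y_t=\sum_{k\ge0}e_k\epsilon_{t-k}$, with $e\in\ell^2$. Its $d$-th difference is the process $u_t$ with generating function
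\begin{equation}\label{ge}
\sum_k g_kz^k=1-(1-z)^d\sum_{k\geq 0} e_kz^k.
\end{equation}
This parametrization builds in the cointegration constraints. Sign changes of $u_t$ are turning points of $y_t$ if $d=1$ and inflection points if $d=2$. For unit innovation variance the MSE is $\|e\|^2$, and the Gaussian frontier of the infinite-length I-SSA trend is
\[
V_d(h)=\inf\{\|e\|^2:\ ht_\Phi(g)\ge h\}.
\]

For $h>2$ put $\omega=\pi/h$, and define $\alpha>0$ and $\theta\in(0,\pi/2)$ by
\begin{equation}\label{par}
\cosh2\alpha=1/\cos\omega,\qquad \cos\theta=\cos\omega\cosh\alpha .
\end{equation}

\begin{Proposition}\label{closed}
For $h>2$ we have $V_1(h)=1/\sin(\pi/h)-1$. The infimum is attained by the filter
\[
g^h_k\propto e^{-\alpha k}\sin((k+1)\theta),\qquad k\ge0,
\]
normalized to sum to one, and $ht_\Phi(g^h)=h$.
\end{Proposition}

We call $g^h$ the I-SSA trend filter with nominal HT $h$.

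\section{Holding Times Beyond the Gaussian Law}\label{main}

\subsection{Concept}

\textbf{Innovations.} The symmetric Thorin class $\mathcal T$ consists of the non-degenerate laws with characteristic function $e^{-\psi}$, where
\begin{equation}\label{thorin}
\psi(x)=\tfrac12\sigma_0^2x^2+\tfrac12\int_0^\infty\log(1+x^2y^2)\,U(dy)
\end{equation}
for a positive measure $U$. These are the laws of $\sqrt S\,\eta$, where $\eta$ is standard normal and $S>0$ is an independent generalized gamma convolution. The class is closed under convolution. It contains the Gaussian, Laplace and logistic laws, every Student law, and the symmetric stable and generalized hyperbolic laws (Bondesson, 1992; Halgreen, 1979). By \eqref{thorin}, $\psi$ increases to infinity on $(0,\infty)$ and $\psi(x)/x^2$ is non-increasing there.

\medskip\noindent
\textbf{Filters.} A \emph{profile} of the filter is an absolutely continuous function $g$ on $\mathbb R$ with $g(k)=g_k$ and $g,g'\in L^2$, together with a division into \emph{humps}. The humps are disjoint open intervals $J\subset\{g\ne0\}$ that cover this set up to a null set, and on each of which $|g|$ is unimodal. The height of a hump is $M_J=\sup_J|g|$. Let $A_m$ be the union of the humps of height at most $m$, and set
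\begin{equation}\label{hstar}
h_*(g)=\inf_{m:\,A_m\neq\emptyset}\ \pi\left(\frac{\int_{A_m}g^2}{\int_{A_m}g'^2}\right)^{1/2}.
\end{equation}
For large $m$, the expression under the infimum is Rice's continuous-time HT, $\pi\|g\|/\|g'\|$. Lowering $m$ deletes the tallest humps.

Every filter has a profile, namely its linear interpolation, cut at the zeros and local minima of $|g|$. For this choice $\|g'\|^2/\|g\|^2=6(1-\rho)/(2+\rho)$, so Rice's HT differs from \eqref{rice} by $O(1/ht_\Phi)$.

\subsection{Main Theoretical Results}

\begin{Theorem}[Upper Bound]\label{upper}
Suppose that no more than $N$ consecutive weights are all positive or all negative. Then, for every continuous symmetric law $F$,
\[
ht_F(g)\le N+1 .
\]
For the filter $g_k=\sin(\pi k/(N+1))$, $1\le k\le N$, equality holds for every such $F$.
\end{Theorem}

\begin{Theorem}[Lower Bound]\label{lower}
Let $F\in\mathcal T$, and let $g$ be a profile with $\int\psi(g(s))\,ds<\infty$. Then
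\[
ht_F(g)\ge h_*(g)-\pi .
\]
\end{Theorem}

The integrability condition is automatic for the linear interpolation, because convergence of $u_t$ implies $\sum_k\psi(g_k)<\infty$. It holds for every profile if $F$ has finite variance. It also holds for exponentially decaying profiles if $E\log(1+|\epsilon_t|)<\infty$.

For the I-SSA trend, the two bounds determine the range of the HT up to additive constants.

\begin{Theorem}[Range of the I-SSA Holding Time]\label{range}
Let $h>2$.
\begin{enumerate}
\item[(i)] For every $F\in\mathcal T$ with $E\log(1+|\epsilon_t|)<\infty$,
\[
\frac{\pi}{\sqrt{\alpha^2+\theta^2}}-\pi\le ht_F(g^h)\le\Big\lceil\frac\pi\theta\Big\rceil+1,
\qquad\text{and}\qquad
h-4\le ht_F(g^h)\le\frac{2h}{\sqrt3}+4 .
\]
The upper bounds hold for every continuous symmetric law with this logarithmic moment.
\item[(ii)] The factors $1$ and $2/\sqrt3$ are sharp. The Gaussian law gives $h$. For symmetric stable laws of index $p\to0$, the HT tends to $\pi/\theta=2h/\sqrt3+O(1/h)$.
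\item[(iii)] Let instead $\epsilon_t=\sigma_t\eta_t$, where the $\eta_t$ are i.i.d.\ standard normal and $(\sigma_t)$ is positive, strictly stationary and independent of $(\eta_t)$, with $E|\log\sigma_t|<\infty$. Then the HT of $g^h$ is at least $\pi/(\theta+\alpha)$. Its infimum over all such $(\sigma_t)$ is $(\sqrt3-1+o(1))h$ as $h\to\infty$.
\end{enumerate}
\end{Theorem}

A user who does not know $F$ faces the minimax frontier
\[
V_d^{\mathcal T}(h)=\inf\{\|e\|^2:\ ht_F(g)\ge h\text{ for every }F\in\mathcal T\text{ of unit variance}\}.
\]

\begin{Theorem}[Minimax AS Frontier]\label{front}
\ \begin{enumerate}
\item[(i)] \textbf{Turning points.} For every $h>2$,
\[
V_1(h)\le V_1^{\mathcal T}(h)\le V_1(h)+4/\pi .
\]
\item[(ii)] \textbf{Inflection points.} As $h\to\infty$,
\[
V_2^{\mathcal T}(h)\sim V_2(h)\sim\kappa\,(h/\pi)^3,
\]
where $\kappa=2\sqrt{\ell}\,(2\ell-1)(2-\ell)^{3/2}\approx2.195$ and $\ell=(4+\sqrt{10})/6$.
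\end{enumerate}
\end{Theorem}

Appendix \ref{disc} discusses the assumptions, and Appendix \ref{proofs} contains the proofs.

\section{Applications: I-SSA Trend and Benchmark Filters}\label{app}

\subsection{I-SSA Trend and Customization}

At $h=7.651$ and $h=5.633$, Proposition \ref{closed} gives MSEs of $1.505$ and $0.8895$. The simulations of Wildi (2026c) give $1.507$ and $0.8895$. Table \ref{tab} evaluates Theorem \ref{range}. The additive constant weakens the lower bound for short HTs, but is minor at business-cycle lengths in monthly data.

\begin{table}[ht]
\centering
\begin{tabular}{rrrrr}
\hline
Nominal HT & MSE & Lower bound & Upper bound & Lower bound, dependent volatility\\
\hline
7.651 & 1.505 & 4.4 & 10 & 5.5\\
12 & 2.864 & 8.8 & 15 & 8.7\\
24 & 6.661 & 20.8 & 29 & 17.5\\
60 & 18.107 & 56.8 & 71 & 43.9\\
\hline
\end{tabular}
\caption{Guaranteed HTs of the I-SSA trend, from Theorem \ref{range}(i) and (iii).}\label{tab}
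\end{table}

The I(1) frontier carries over to other targets and to autocorrelated differences. Suppose that the MSE predictor has a Beveridge--Nelson (1981) decomposition
\[
(1-B)y_{t,MSE}=\big(\beta_0+(1-B)\tilde\beta(B)\big)\epsilon_t,\qquad \beta_0\ne0,\quad\tilde\beta\in\ell^2 .
\]
Any causal time-invariant linear predictor at finite distance from it satisfies $y_{t,MSE}-y_t=(\beta_0e+\tilde\beta)(B)\epsilon_t$ for some $e\in\ell^2$. Its difference is then $\beta_0u_t$, with $g$ as in \eqref{ge}. By the triangle inequality, the Gaussian and minimax frontiers for the excess MSE both equal $\beta_0^2h/\pi+O(\sqrt h)$.

\subsection{The Two-Sided HP Filter}

The Hodrick--Prescott (HP) weights are proportional to $e^{-\alpha'|k|}\sin(\theta'|k|+\varphi)$ (McElroy, 2008). As $\lambda\to\infty$ we have $\alpha'\sim\theta'\sim(4\lambda)^{-1/4}$ and $\varphi\to\pi/4$. Applied to a random walk, the filter has Gaussian HT $h\sim\sqrt3\,\pi\lambda^{1/4}$. Each side lobe has Rice HT $\pi/\sqrt{\alpha'^2+\theta'^2}$, and the central lobe has length $2(\pi-\varphi)/\theta'$. Theorems \ref{upper} and \ref{lower} give
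\[
1/\sqrt3-o(1)\le ht_F/h\le\sqrt{3/2}+o(1),
\]
uniformly over the laws in $\mathcal T$ with a logarithmic moment.

Here the side lobes are rougher than the whole filter, and heavy tails can indeed add turning points. For $\lambda=14400$, the weights truncated to $201$ terms change sign four times. Their Gaussian HT is close to $60$, whereas \eqref{smallp} below gives $202/5=40.4$ in the heavy-tailed limit.

\section{Conclusion}\label{conclu}

The HT of a linear filter can be bracketed without knowing the law of its i.i.d.\ symmetric innovations. The signs of the weights give the upper bound and, within the Thorin class, the humps give the lower bound. For causal trends of I(1) and I(2) data, these bounds show that the Gaussian AS frontier remains valid to first order over the whole class.

We have not treated drift, skewed innovations, or volatility that responds to past shocks. We also do not know whether Theorem \ref{lower} holds for all Gaussian scale mixtures, or what its best additive constant is.

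\appendix

\section{Discussion and Interpretation of Theoretical Results}\label{disc}

\textbf{Why $h_*$ cannot be replaced by the Gaussian HT.} If $\epsilon$ has characteristic function $\exp(-|x|^p)$, then $|\epsilon|^{-p}$ converges in law to a standard exponential variable as $p\to0$ (Cressie, 1975). The largest of finitely many innovations then dominates all the others.

Consider a filter with $L$ consecutive non-zero weights and $n$ sign changes. The pair $(u_0,u_1)$ involves $L+1$ innovations. A dominant interior innovation causes a crossing exactly when it meets a sign change. A dominant innovation at either end does so with probability $1/2$. Hence
\begin{equation}\label{smallp}
ht_F(g)\to\frac{L+1}{n+1}\qquad(p\to0).
\end{equation}
Now append many tiny weights of alternating sign to a smooth positive filter. Its Gaussian HT hardly changes, while the limit \eqref{smallp} comes arbitrarily close to one.

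\medskip\noindent
\textbf{Idea of Theorem \ref{lower}.} The crossing intensity is a concave function of the logarithmic characteristic function of the output and its derivative. We bound it by a tangent at a rotation-invariant point. The tangent is additive over the humps. For each logarithm in \eqref{thorin}, it is the excess length, over the equator, of a spherical curve whose latitude is the arctangent of the rescaled profile. This excess is bounded by a Gaussian quadratic form, with a coefficient that decreases in the height of the hump. That monotonicity is the origin of the sets $A_m$.

\section{Proofs}\label{proofs}

\subsection{Proposition \ref{closed}}

\begin{proof}
Put $c=\cos\omega$ and $a(z)=1-a_1z+a_2z^2$, with $a_1=2e^{-\alpha}\cos\theta$ and $a_2=e^{-2\alpha}$. The generating function of $g^h$ is $a(1)/a(z)$. Equations \eqref{par} say that $c(1+a_2^2)=2a_2$ and $a_1=c(1+a_2)$. The second relation is the Yule--Walker equation $\rho(g^h)=c$. Together they give
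\begin{equation}\label{fact}
|a(z)|^2=a(1)^2+2a_2|1-z|^2(c-\operatorname{Re}z),\qquad|z|=1 .
\end{equation}
Extend $e$ by $e_k=1$ for $k<0$, so that $g_k=e_{k-1}-e_k$, and consider
\[
\mathcal L(e)=a(1)^2\sum_{k\ge0}e_k^2+2a_2\sum_k(cg_k^2-g_{k-1}g_k).
\]
By \eqref{fact}, its derivative in $e_k$, $k\ge0$, is $2(a(B^{-1})a(B)e)_k$. The error sequence $e^h$ of $g^h$ satisfies $(a(B)e^h)_k=0$ for $k\ge0$. Therefore
\[
\mathcal L(e)=\mathcal L(e^h)+\|a(B)(e-e^h)\|^2 .
\]
If $\rho(g)\ge c$, it follows that $a(1)^2\|e\|^2\ge\mathcal L(e)\ge\mathcal L(e^h)=a(1)^2\|e^h\|^2$.

The generating function of $(e^h_k)_{k\ge0}$ is $(a_1-a_2-a_2z)/a(z)$, and the AR(2) process $a(B)^{-1}\epsilon_t$ has variance $1/((1-a_2^2)\sin^2\omega)$. Since $a_1-a_2-ca_2=c-a_2=a_2\sin\omega$,
\[
\|e^h\|^2=\frac{(a_1-a_2-ca_2)^2+a_2^2\sin^2\omega}{(1-a_2^2)\sin^2\omega}=\frac{2a_2^2}{1-a_2^2}=\frac1{\sin\omega}-1 .\qedhere
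\]
\end{proof}

\subsection{Theorem \ref{upper}}

\begin{proof}
Truncation does not lengthen runs, and the crossing probabilities of the truncated filters converge. We may therefore assume that the filter is finite. We have
\[
(u_0,u_1)=\sum_k(g_{k-1},g_k)\,\epsilon_{1-k}.
\]
The law of this pair is unchanged if the vectors $(g_{k-1},g_k)$ are permuted, if some are multiplied by $-1$, or if zero vectors are added.

\textbf{Step 1: separating the runs.} Suppose that $g_{k-1}g_k<0$. Given the other innovations, $\sgn u_0$ and $\sgn u_1$ are monotone functions of $\epsilon_{1-k}$ in opposite directions. Their conditional covariance is thus at most zero. So $E[\sgn u_0\sgn u_1]$ does not decrease if $\epsilon_{1-k}$ is replaced in $u_1$ by an independent copy. This replacement amounts to inserting a zero between $g_{k-1}$ and $g_k$, and it does not increase the crossing probability.

After all such insertions, and after padding with zeros, the filter consists of blocks $(c_{j,1},\dots,c_{j,n})$ with $n=N+1$ and $c_{j,n}=0$.

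\textbf{Step 2: rotating the blocks.} Extend each block by $c_{j,k+n}=-c_{j,k}$, $k\in\mathbb Z$. With i.i.d.\ variables $\epsilon_{j,k}$ of law $F$, put
\[
v_t=\sum_j\sum_{k=1}^nc_{j,k-1+t}\,\epsilon_{j,k}.
\]
For every $t$, the pair $(v_t,v_{t+1})$ is built from the same vectors as $(u_0,u_1)$, up to order and sign. It therefore has the same law. Since $v_n=-v_0$, the sequence $v_0,\dots,v_n$ changes sign at least once. Taking expectations gives $n\Pr(u_0u_1<0)\ge1$.

For the sine filter, $v_t$ is a sinusoid of frequency $\pi/n$ and changes sign exactly once.
\end{proof}

\subsection{Theorem \ref{lower}}

We may assume $\sigma_0=0$. Indeed, replace the Gaussian term in \eqref{thorin} by the smaller term $\sigma_0^2\log(1+x^2y^2)/(2y^2)$ and let $y\to0$. The law of $(u_0,u_1)$ converges weakly to the original one, which puts no mass on the axes.

For $z=(x,v)$ define
\[
G(z)=\frac{\sqrt{1+x^2+v^2}}{1+x^2}-1,\qquad
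q(z)=G(z)+\frac{x^2}{1+x^2}=\frac{\sqrt{1+x^2+v^2}-1}{1+x^2}\ge0,
\]
and put
\[
Q(z)=\int q(yz)\,U(dy),\qquad \psi_1(x)=x\psi'(x)=\int\frac{x^2y^2}{1+x^2y^2}\,U(dy).
\]
For a positive semi-definite $2\times2$ matrix $C$ with $C_{11}>0$, let $\mathcal I(C)=\sqrt{\det C}/C_{11}$.

\begin{Lemma}\label{tangent}
Let $z_k=(x_k,v_k)^\top$ be countably many vectors with $x_k\ne0$ and $\Psi(R):=\sum_k\psi(Rx_k)<\infty$. Suppose that the ratios $v_k/x_k$ take finitely many values. Let $S_k$ be i.i.d.\ copies of $S$, and $C=\sum_kS_kz_kz_k^\top$. Then
\[
E\,\mathcal I(C)\le\int_0^\infty e^{-\Psi(R)}\sum_kQ(Rz_k)\,\frac{dR}R .
\]
\end{Lemma}

\begin{proof}
Let $n_\phi=(\cos\phi,\sin\phi)^\top$ and $C(\phi)=n_\phi^\top Cn_\phi$, and define
\[
\mathcal Af=\frac1\pi\int_0^{\pi/2}\frac{f(\phi)+f(-\phi)-2f(0)}{\sin^2\phi}\,d\phi .
\]
We first show that
\begin{equation}\label{ident}
\mathcal I(C)=1+\mathcal A\big[\tfrac12\log C(\cdot)\big].
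\end{equation}
Write $C(\phi)=c\,|1-\zeta e^{2i\phi}|^2$ with $|\zeta|\le1$ and $\zeta\ne1$. Fej\'er's integral gives $\mathcal Ae^{2ij\phi}=-2j$ for $j\ge0$. For $|\zeta|<1$, expanding the logarithm shows that the right side of \eqref{ident} equals
\[
1+2\operatorname{Re}\frac\zeta{1-\zeta}=\frac{1-|\zeta|^2}{|1-\zeta|^2}.
\]
This is $\mathcal I(C)$, because $C$ has eigenvalues $c(1\pm|\zeta|)^2$. The case $|\zeta|=1$ follows by dominated convergence. Applied to the matrix $I+zz^\top$, \eqref{ident} gives
\begin{equation}\label{identG}
\mathcal A\big[\tfrac12\log(1+(n_\phi^\top z)^2)\big]=G(z).
\end{equation}

Next, let $\Psi(R,\phi)=\sum_k\psi(Rn_\phi^\top z_k)$, so that $E\exp(-R^2C(\phi)/2)=e^{-\Psi(R,\phi)}$. Frullani's integral and the convexity of the exponential yield
\begin{align}
E\,\tfrac12\log\frac{C(\phi)}{C(0)}&=\int_0^\infty\big(e^{-\Psi(R)}-e^{-\Psi(R,\phi)}\big)\frac{dR}R\nonumber\\
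&\le\int_0^\infty e^{-\Psi(R)}\sum_k\int\tfrac12\log\frac{1+(Ry\,n_\phi^\top z_k)^2}{1+(Ry\,x_k)^2}\,U(dy)\,\frac{dR}R.\label{conv}
\end{align}
Both sides vanish at $\phi=0$, so $\mathcal A$ preserves the inequality. Moreover,
\begin{equation}\label{mass}
\int_0^\infty e^{-\Psi(R)}\sum_k\psi_1(Rx_k)\frac{dR}R=\int_0^\infty e^{-\Psi}d\Psi=1 .
\end{equation}
Apply $\mathcal A$ to \eqref{conv}, use \eqref{ident} and \eqref{identG}, and add \eqref{mass}. This gives the assertion.

It remains to justify the interchanges of integrals. Put $d_k(\phi)=(n_\phi^\top z_k/x_k)^2-1$. Only finitely many distinct functions $d_k$ occur. Each logarithm in \eqref{conv} has the form $f=\log(1+\sum\beta_kd_k)$, with $\beta_k\ge0$ and $\beta:=\sum\beta_k\le1$. Near zero, $f(\phi)+f(-\phi)=O(\beta\phi^2)$. Everywhere,
\[
\sum\beta_k\log(1+d_k)\le f\le\sum\beta_kd_k .
\]
So the integral defining $\mathcal Af$ converges absolutely, with a bound $O(\beta)$. On the left of \eqref{conv}, $\beta=1$. On the right, $\beta=(Ryx_k)^2/(1+(Ryx_k)^2)$, whose total integral is one by \eqref{mass}. Thus Fubini's theorem applies. It also applies to Frullani's integrand, which has constant sign in $R$.
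\end{proof}

Let $K(M)=\big(1-(1+M^2)^{-1/2}\big)/M^2$. With $\mu=\sqrt{1+M^2}$ we have $K(M)=1/(\mu(\mu+1))$, so $K$ is decreasing.

\begin{Lemma}\label{sphere}
Let $f\ge0$ be monotone and absolutely continuous on an interval, with supremum $M>0$ and $f,f'\in L^2$. Then, for every $\nu>0$,
\[
\int G(f,f'/\nu)\,ds\le K(M)\int\big(f'^2/\nu^2-f^2\big)\,ds .
\]
\end{Lemma}

\begin{proof}
Fix $0\le x<M$ and write $\varrho^2=x^2+v^2$. Differentiation gives $v\,\partial_vG-G=\varrho^2K(\varrho)$. Hence, for $v>0$,
\[
\partial_v\,\frac{G(x,v)-K(M)(v^2-x^2)}v=\frac{\varrho^2\big(K(\varrho)-K(M)\big)}{v^2}.
\]
The quotient is therefore maximal at $v=\sqrt{M^2-x^2}$. Call its maximum $W(x)$. Since $G$ is even and continuous in $v$,
\[
G(x,v)-K(M)(v^2-x^2)\le|v|\,W(x)\qquad\text{for all }v\in\mathbb R .
\]
On the set $\{f=M\}$ we have $f'=0$ almost everywhere, and the left side vanishes at $(M,0)$. As $f$ is monotone, it suffices to show that $\int_{x_0}^MW\le0$ for $0\le x_0<M$.

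Substitute $x=M\cos t$ and write $x_0=M\cos\vartheta$. Then
\begin{align*}
\int_{x_0}^MW(x)\,dx&=\int_0^\vartheta\Big(\frac\mu{1+M^2\cos^2t}-1+\Big(1-\frac1\mu\Big)\cos2t\Big)dt\\
&=\arctan\frac{\tan\vartheta}\mu-\vartheta+\Big(1-\frac1\mu\Big)\sin\vartheta\cos\vartheta .
\end{align*}
This is zero for $\vartheta=\pi/2$. For $\vartheta<\pi/2$ it is at most zero, because
\[
\vartheta-\arctan\frac{\tan\vartheta}\mu=\int_{1/\mu}^1\frac{\tan\vartheta}{1+t^2\tan^2\vartheta}\,dt\ge\Big(1-\frac1\mu\Big)\sin\vartheta\cos\vartheta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Put $\nu=\pi/h_*(g)$. We may assume $\nu<1$, since otherwise there is nothing to prove. Write
\[
z(s)=(g(s),g'(s)/\nu)^\top,\qquad \bar\Psi(R)=\int\psi(Rg(s))\,ds<\infty .
\]

\textbf{Step 1: summation over humps.} By \eqref{hstar}, $\int_{A_m}g'^2\le\nu^2\int_{A_m}g^2$ for every $m$. A continuous non-increasing function $w\ge0$ is a mixture of indicators of intervals $(0,m]$, where $m=\infty$ is allowed. Hence
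\begin{equation}\label{abel}
\sum_Jw(M_J)\int_Jg'^2\le\nu^2\sum_Jw(M_J)\int_Jg^2 .
\end{equation}
Fix $t>0$ and apply Lemma \ref{sphere} to $t|g|$ on the rising and falling parts of each hump. Then use \eqref{abel} with $w(M)=K(tM)$. As $g'=0$ almost everywhere on $\{g=0\}$, we obtain $\int G(tz(s))\,ds\le0$. By the definition of $q$ and Tonelli's theorem,
\begin{equation}\label{Qb}
\int Q(Rz(s))\,ds\le\int\psi_1(Rg(s))\,ds=R\,\bar\Psi'(R).
\end{equation}

\textbf{Step 2: sampling.} Fix $R$, and let $f(s)=\psi(Rg(s))$ and $w(M)=\psi(RM)/M^2$. The function $w$ is non-increasing. On a monotone part of a hump $J$, with lower level $m$, the variation of $f$ is
\[
\psi(RM_J)-\psi(Rm)\le w(M_J)(M_J^2-m^2)=w(M_J)\int2|gg'|\le w(M_J)\int(\nu g^2+g'^2/\nu).
\]
Summing, and using \eqref{abel} and $w(M_J)g^2\le f$ on $J$, we find that the total variation of $f$ is at most $2\nu\bar\Psi(R)$.

Let $n(t)$ be the number of components of $\{f>t\}$. Then $\int_0^\infty n(t)\,dt$ is half the total variation. Let $(s_k)_{k\in\mathbb Z}$ be non-decreasing from $-\infty$ to $\infty$, with gaps at most one. An open interval of length $l$ contains at least $l-1$ of the points $s_k$ and at most $l+1$ integers. Integrating over $t$ gives
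\begin{equation}\label{samp}
\sum_k\psi(Rg(s_k))\ge(1-\nu)\bar\Psi(R),\qquad \sum_k\psi(Rg_k)\le(1+\nu)\bar\Psi(R).
\end{equation}

\textbf{Step 3: a path from $u_0$ to $u_1$.} Fix $n$. For $\tau\in[0,1]$ put
\[
s_k(\tau)=\begin{cases}k+1,&k<-n,\\ k+\tau,&|k|\le n,\\ k,&k>n,\end{cases}
\qquad u^{(n)}(\tau)=\sum_kg(s_k(\tau))\,\epsilon_{-k}.
\]
The gaps of $(s_k(\tau))$ are at most one, and $(u^{(n)}(0),u^{(n)}(1))\to(u_0,u_1)$ in probability.

Write $\epsilon_{-k}=\sqrt{S_k}\,\eta_k$, and let $X(\tau)=(\sqrt{S_k}\,g(s_k(\tau)))_k\in\ell^2$. This vector never vanishes, by \eqref{samp}. Given $(S_k)$, the probability that $u^{(n)}(0)u^{(n)}(1)<0$ is the angle between $X(0)$ and $X(1)$, divided by $\pi$. The angle is at most the length of the curve $X/\|X\|$.

The speed of this curve is $\nu\,\mathcal I(\sum_kS_kz_kz_k^\top)$, where $z_k=z(k+\tau)$ for $|k|\le n$ and $z_k=(g(s_k),0)^\top$ otherwise. For almost every $\tau$, the non-zero vectors $z_k$ satisfy the assumptions of Lemma \ref{tangent}. Using $Q\ge0$, $Q(x,0)\le\psi_1(x)$ and \eqref{samp}, we get
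\[
\frac\pi\nu\Pr\big(u^{(n)}(0)u^{(n)}(1)<0\big)\le\int_0^\infty e^{-(1-\nu)\bar\Psi(R)}\Big[\int Q(Rz(s))\,ds+\sum_{|k|\ge n}\psi_1(Rg_k)\Big]\frac{dR}R .
\]
By \eqref{Qb}, the first term in the bracket contributes at most $1/(1-\nu)$.

The contribution of the second term tends to zero by dominated convergence. Indeed, put $\Psi_0(R)=\sum_k\psi(Rg_k)$. By \eqref{samp}, the full sum over $k$ contributes at most
\[
\int_0^\infty\exp\Big(-\frac{1-\nu}{1+\nu}\Psi_0\Big)d\Psi_0<\infty .
\]
Thus $\Pr(u_0u_1<0)\le\nu/(\pi(1-\nu))$, which is the inequality $ht_F(g)\ge h_*(g)-\pi$.
\end{proof}

\subsection{Theorem \ref{range}}

\begin{proof}
With $c=\cos\omega$, \eqref{par} gives $\tanh2\alpha=\sin\omega$, $\sinh2\alpha=\tan\omega$ and $\cos^2\theta=c(1+c)/2$. Consequently
\[
\frac{\sin^2\theta}{\sin^2\omega}=\frac{2+c}{2+2c}\ge\frac34,\qquad\frac{\tan^2\theta}{\tan^2\omega}=1-\frac1{(1+c)^2}\le\frac34,
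\]
and so
\begin{equation}\label{sand}
\tfrac12\sin\omega\le\alpha\le\tfrac12\tan\omega,\qquad\tfrac{\sqrt3}2\sin\omega\le\theta\le\tfrac{\sqrt3}2\tan\omega .
\end{equation}

\textbf{Part (i).} Up to a shift and a factor, a profile of $g^h$ is $g(s)=e^{-\alpha s}\sin\theta s$ for $s\ge0$, extended by zero. Between consecutive zeros $|g|$ is log-concave, so each lobe is a hump. Multiply the equation $g''+2\alpha g'+(\alpha^2+\theta^2)g=0$ by $g$ and integrate over a lobe $J$. This gives $\int_Jg'^2=(\alpha^2+\theta^2)\int_Jg^2$, so $h_*=\pi/\sqrt{\alpha^2+\theta^2}$. A lobe contains at most $\lceil\pi/\theta\rceil$ integers. Theorems \ref{upper} and \ref{lower} now give the first pair of bounds.

By \eqref{sand}, $h_*\ge\pi\cot\omega$, which exceeds $h-0.7$ for $h\ge5$. For $h\le5$ the bound $h-4$ is trivial, since every HT is at least one. Also $\pi/\sin\omega\le h+\pi-2$, so that $\pi/\theta+2\le2h/\sqrt3+4$.

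\textbf{A phase identity.} Let $Z_t$ be the stationary solution of
\[
Z_t=Y_{t-1}+\epsilon_t,\qquad Y_t=e^{-\alpha+i\theta}Z_t .
\]
Then $u_t$ is proportional to $\operatorname{Im}Y_t=\operatorname{Im}Z_{t+1}$. Let $\vartheta(\cdot)\in(0,\pi)$ denote the argument modulo $\pi$. We have
\[
\vartheta(Y_t)=\vartheta(Z_t)+\theta-\pi\,1\{u_{t-1}u_t<0\}.
\]
Taking expectations and using stationarity,
\begin{equation}\label{phase}
\pi\Pr(u_0u_1<0)=\theta+E\big[\vartheta(Y_0+\epsilon_1)-\vartheta(Y_0)\big].
\end{equation}

\textbf{Part (ii).} For stable innovations, $|\operatorname{Im}Y_0|^p$ has the law of
\[
|\epsilon_0|^p\sum_{k\ge1}|e^{-\alpha k}\sin k\theta|^p .
\]
The sum diverges as $p\to0$. By the limit law quoted in Appendix \ref{disc}, $|\epsilon_1/Y_0|^p\to0$ in probability, and hence $\epsilon_1/Y_0\to0$. The bracket in \eqref{phase} is the principal argument of $1+\epsilon_1/Y_0$, so its mean tends to zero. The expansion of $\pi/\theta$ follows from \eqref{sand}.

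\textbf{Part (iii), the bound.} Given $(\sigma_t)$, the vector $(\operatorname{Re}Y_0,\operatorname{Im}Y_0)$ is Gaussian with a non-singular covariance matrix $C$. The ratio of its coordinates is Cauchy, with location $\xi=C_{12}/C_{22}$ and scale $y=\sqrt{\det C}/C_{22}$. Poisson's formula gives
\[
E[\vartheta(Y_0)\mid\sigma]=\arg\big(\xi+i(1+y)\big).
\]
Adding $\epsilon_1$ changes only $C_{11}$. It leaves $\xi$ fixed and raises $y$ to some $y'$. The derivative of the argument in $y$ has modulus $|\xi|/(\xi^2+(1+y)^2)\le1/(2y)$. The conditional mean of the bracket in \eqref{phase} is therefore at most
\[
\tfrac12\log(y'/y)=\tfrac14(D_1-D_0+4\alpha),\qquad D_t=\log\det\operatorname{Cov}(Z_t\mid\sigma).
\]
The sequence $D_t$ is stationary, and $D_1-D_0\ge-4\alpha$. Truncating $D_t$ and applying Fatou's lemma gives $E(D_1-D_0)\le0$. Thus $\pi\Pr(u_0u_1<0)\le\theta+\alpha$.

\textbf{Part (iii), sharpness.} Choose $0<\alpha_-<\alpha<\alpha_+$ and $\beta\in(0,1)$ with $\beta\alpha_++(1-\beta)\alpha_-=\alpha$. Let $\log\sigma_t$ be a continuous sawtooth of period $n$, shifted by a uniformly random integer. Give it slope $\alpha_+-\alpha$ on a fraction $\beta$ of the period and slope $\alpha_--\alpha$ on the rest.

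Under a constant slope $x-\alpha$, the correlation of $u_{t-1}$ and $u_t$ is that of the AR(2) process with damping $x$, namely $\cos\theta/\cosh x$. For the sawtooth we have $e^{-\alpha k}\sigma_{t-k}/\sigma_t\le e^{-\alpha_-k}$. As $n\to\infty$, dominated convergence therefore gives
\[
\pi\Pr(u_0u_1<0)\to\beta\arccos\frac{\cos\theta}{\cosh\alpha_+}+(1-\beta)\arccos\frac{\cos\theta}{\cosh\alpha_-}\ge\beta\tanh\alpha_++(1-\beta)\theta .
\]
Take $\alpha_+=\sqrt\alpha$ and $\alpha_-=\alpha^2$. As $h\to\infty$, the right side is $(1-o(1))(\theta+\alpha)$. Finally, $\pi/(\theta+\alpha)\sim(\sqrt3-1)h$ by \eqref{sand}.
\end{proof}

\subsection{Theorem \ref{front}}

\begin{proof}
Since $\Phi\in\mathcal T$, we have $V_d\le V_d^{\mathcal T}$.

\textbf{Part (i).} By Theorem \ref{range}, the filter $g^{h+4}$ is feasible for $V_1^{\mathcal T}(h)$. The claim follows from $V_1'(h)=\omega^2\cos\omega/(\pi\sin^2\omega)\le1/\pi$.

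\textbf{Part (ii), Step 1: the limiting problem.} Put
\[
c_2=\sqrt\ell,\qquad c_0=\frac1{2c_2},\qquad\omega_2^2=2-\ell,\qquad P(z)=z^3+c_2z^2+z+c_0 .
\]
The roots of $P$ are $-r$ and $-\alpha_2\pm i\theta_2$, with $r\approx0.6436$, $\alpha_2\approx0.2245$ and $\theta_2\approx0.8128$. If $f$ and its first three derivatives lie in $L^2(0,\infty)$, integration by parts gives
\begin{equation}\label{sos}
\int_0^\infty(P(\partial)f)^2=\int_0^\infty\big(f'''^2-\omega_2^2f''^2+c_0^2f^2\big)-\mathcal Q\big(f(0),f'(0),f''(0)\big).
\end{equation}
Here $\mathcal Q$ is a fixed quadratic form with $\mathcal Q(0,1,0)=c_2-c_0$.

Let $\gamma_b$ be the function with Laplace transform $(z+b)/P(z)$. As $b$ varies, these are all the solutions of $P(\partial)\gamma=0$ with $\gamma(0)=0$ and $\gamma'(0)=1$. Parseval's formula gives
\[
\int_0^\infty\gamma_b'^2=\frac{1+b^2}{2(c_2-c_0)},\qquad\int_0^\infty\gamma_b^2=\frac{1+2\ell b^2}{2(c_2-c_0)} .
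\]
Their ratio $\Omega(b)^2$ decreases in $b>0$. Since $6\ell^2-8\ell+1=0$, we have $\Omega(c_0)=\omega_2$. Also $\int\gamma_b=b/c_0$ and $\int s\gamma_b(s)\,ds=(b-c_0)/c_0^2$.

Hence $f_*(s)=-\int_s^\infty(t-s)\gamma_{c_0}(t)\,dt$ solves $P(\partial)f_*=0$ with initial data $(0,1,0)$. By \eqref{sos},
\begin{equation}\label{kap}
\int_0^\infty f_*^2=(c_2-c_0)/c_0^2=\kappa/\omega_2^3 .
\end{equation}

\textbf{Step 2: lower bound for $V_2$.} Let $e$ be feasible for $V_2(h)$, and extend it by $e_k=k+1$ for $k<0$. By \eqref{ge}, its second backward difference is $-g_k$. Let $N_4$ be the cubic B-spline supported on $[0,4]$, and put $f(s)=\sum_ke_kN_4(s-k)$.

Then $f(s)=s-1$ for $s\le0$. Jensen's inequality gives $\int_0^\infty f^2\le\sum_{k\ge-3}e_k^2=\|e\|^2+5$. Moreover, $-f''$ is a shift of the linear interpolation of $g$. Therefore
\[
\frac{\int f'''^2}{\int f''^2}\le\frac{6(1-\cos\omega)}{2+\cos\omega}=:\delta^2\omega_2^2 .
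\]
Applying \eqref{sos} to $\delta f(s/\delta)$ yields $c_0^2\delta^3(\|e\|^2+5)\ge\mathcal Q(-\delta,1,0)$. Since $\delta\sim\pi/(h\omega_2)$, we obtain $V_2(h)\ge(\kappa-o(1))(h/\pi)^3$.

\textbf{Step 3: $h_*(\gamma_b)=\pi/\Omega(b)$ for $b$ near $c_0$.} Partial fractions give
\[
\gamma_b(s)=H\,e^{-\alpha_2s}\big(\sin\chi-\varepsilon\,e^{-(r-\alpha_2)s}\big),\qquad\chi=\theta_2s+\arcsin\varepsilon,
\]
where $H\varepsilon=(r-b)/P'(-r)$. At $b=c_0$ we have $H\approx1.138$ and $\varepsilon\approx0.195$. So $H>1$ and $0<\varepsilon<0.2$ for $b$ near $c_0$.

The bracket can vanish only where $|\sin\chi|<0.2$, and there its derivative exceeds $0.7$ in modulus. Thus $\gamma_b$ has exactly one zero $s_j$ with $|\chi-j\pi|<0.21$ for each $j\ge0$, and no others. Here $s_0=0$ and $s_1>3$.

The derivative $\gamma_b'$ is a positive multiple of
\[
e^{-\alpha_2s}\big(\cos(\chi+\chi_0)+\varepsilon'e^{-(r-\alpha_2)s}\big),\qquad\chi_0=\arctan(\alpha_2/\theta_2)\approx0.27,\quad0<\varepsilon'<\varepsilon .
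\]
By the same argument it has exactly one zero with $|\chi-(j-\frac12)\pi|<0.5$ for each $j\ge1$, and no others. So each lobe $(s_{j-1},s_j)$ is a hump.

Let $t_j$ be the point with $\chi=(j-\frac12)\pi$. The $j$-th lobe has height at least $0.8He^{-\alpha_2t_j}$. On the next lobe, $|\gamma_b|\le0.7He^{-\alpha_2t_j}$. For $\chi\le j\pi+\pi/6$ this holds because $|\sin\chi|\le1/2$. Beyond that point it holds because $1.2\exp(-2\pi\alpha_2/(3\theta_2))<0.7$. The heights thus decrease, and the sets $A_m$ are, up to null sets, the half-lines $(s_j,\infty)$.

For $j\ge1$, the function $\gamma_b(s_j+\cdot)/\gamma_b'(s_j)$ equals $\gamma_{b_j}$ for some $b_j$. Comparing the coefficients of $e^{-rs}$ gives
\[
r-b_j=(r-b)\,e^{-rs_j}/\gamma_b'(s_j).
\]
Since $|\gamma_b'(s_j)|>0.7e^{-\alpha_2s_j}>e^{-rs_j}$ and $b<r$, we get $b_j>b$. Hence $\Omega(b_j)<\Omega(b)$, and the infimum in \eqref{hstar} is attained by the whole profile.

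\textbf{Step 4: upper bound for $V_2^{\mathcal T}$.} The sum $\delta^2\sum_{k\ge0}k\gamma_b(\delta k)$ is affine in $b$. As $\delta\to0$, it converges to $(b-c_0)/c_0^2$. It therefore vanishes at some $b=b(\delta)\to c_0$. Put
\[
g_k=\gamma_b(\delta k)\Big/\sum_{j\ge0}\gamma_b(\delta j),\qquad k\ge0 .
\]
Then $\sum g_k=1$ and $\sum kg_k=0$, so \eqref{ge} holds with $d=2$ and $e_k=\sum_{j>k}(k+1-j)g_j$. All these sequences decay exponentially in $\delta k$, and dominated convergence gives $\delta^3\|e\|^2\to\int_0^\infty f_*^2$.

By Step 3 and Theorem \ref{lower}, $ht_F(g)\ge\pi/(\delta\,\Omega(b(\delta)))-\pi$ for every $F\in\mathcal T$ of unit variance. This is at least $h$ for a suitable $\delta\sim\pi/(h\omega_2)$. By \eqref{kap}, $V_2^{\mathcal T}(h)\le(\kappa+o(1))(h/\pi)^3$.
\end{proof}

\end{document}
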